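# Random Learning Rate without Refreshment: Stationary Distribution and Sharp Mixing Time of Poisson SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson SGD is a variant of stochastic gradient descent (SGD) with a random learning rate of size $\varepsilon$ and no additive noise. Yoshida, Nakakita and Imaizumi bounded the Wasserstein distance between its $K$-th iterate and an explicit Gibbs-type distribution. Their bound contains a term of order $K\varepsilon$ and cannot be made small. We remove this term without changing the algorithm. For analytic losses, we give a necessary and sufficient condition, which holds generically, for convergence in total variation to one stationary distribution from every initial state. The mixing time is then of exact order $\varepsilon^{-2}$. For generic losses and batch size $m$, the distance to the Gibbs-type distribution is $O(\varepsilon+m^{-1/2}+e^{-c\varepsilon^2K})$. We show that a batch-size term is unavoidable. For merely continuously differentiable losses, we obtain a fully explicit bound under random initialization. The proofs rest on an energy identity for one step of the algorithm.

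## 1 Introduction

SGD is the standard method for fitting large non-convex models, and its long-run behavior is often described by a *stationary distribution*. If this distribution is close to a Gibbs distribution at low temperature, the iterates approach the global minimum. Raginsky et al. (2017) carried out this analysis for stochastic gradient Langevin dynamics, which injects noise in every direction. Mini-batch noise, however, may have very low rank.

Yoshida, Nakakita and Imaizumi (2025), hereafter YNI, proposed *Poisson SGD* to handle such degenerate updates. They work on a torus of period $a$ in dimension $d$, with $W=a\sqrt d$. Their main theorem bounds the distance between the law $\mu_K$ of the $K$-th parameter and an explicit distribution $\mu^{(\beta,\varepsilon)}$:
$$\mathcal W_1(\mu_K,\mu^{(\beta,\varepsilon)})\le 4\sqrt d\,K\varepsilon+W\kappa(\beta,\varepsilon,d)^K. \tag{1}$$
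Here $\kappa\in(0,1)$ is unspecified. It is the convergence rate of an auxiliary bouncy particle sampler (BPS), whose velocity is refreshed at random.

The right-hand side of (1) is never small. Call it $\Delta$, and start the algorithm at two points at distance $W/2$. In $K$ steps, each run travels an expected distance of at most $K\varepsilon\le\Delta/4$. The triangle inequality gives $W/2\le 2(\Delta+\Delta/4)$, so $\Delta\ge W/5$. The following question therefore remains:

*Does Poisson SGD itself converge to a stationary distribution, how fast, and how far is that distribution from $\mu^{(\beta,\varepsilon)}$?*

### 1.1 Our Contribution

We answer this question with no assumption on the rank of the gradient noise.

1. For analytic losses, we characterize convergence from every initial state. We replace (1) by a total variation bound that does not grow with $K$ (Theorem 1). The required condition holds generically (Proposition 2).
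2. Under only the smoothness assumption of YNI, we give an explicit bound for random initialization. It controls all but a small fraction of the iterates (Theorem 3).
3. We prove that order $\varepsilon^{-2}$ iterations are necessary. We also prove that, at a fixed batch size, the stationary distribution need not approach $\mu^{(\beta,\varepsilon)}$ as $\varepsilon\to0$ (Theorem 4).

The main technical observation is that the randomness of the learning rate dissipates a weighted $L^2$ norm. We use this dissipation in place of the comparison with BPS.

### 1.2 Related Work

The closest work is YNI, to whom the algorithm and the setting are due. Convergence rates for BPS were obtained by Deligiannidis et al. (2019), Durmus et al. (2020), Lu and Wang (2022), and Lu and Luo (2026). All of these use refreshment. Without it, BPS can be reducible (Bouchard-Côté et al., 2018). For the related zigzag process, ergodicity without refreshment was proved by Bierkens et al. (2019). Fearnhead et al. (2024) bound the finite-horizon error of a different family of stochastic-gradient samplers. Our reference law $\hat\pi$ is modeled on the invariant law of the BPS jump chain in Deligiannidis et al. (2019).

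Several of our tools are borrowed. Velocity averaging is due to Golse et al. (1988). We use orbits in the sense of Sussmann (1973), and local minorization as in Bakhtin and Hurth (2012) and Benaïm et al. (2015). Nash inequalities were used for mixing times by Diaconis and Saloff-Coste (1996), and for reversible hypoelliptic walks with small steps by Lebeau and Michel (2013). Perturbed test functions go back to Papanicolaou et al. (1977). Our geometric condition plays the role that control conditions play for kinetic equations (Han-Kwan and Léautaud, 2014; Dietert et al., 2022).

### 1.3 Notation

We write $\|P-P'\|_{\rm TV}=\sup_A|P(A)-P'(A)|$ and $s_+=\max\{s,0\}$. The distance $\mathcal W_1$ is taken for the Euclidean metric of the torus, so $\mathcal W_1\le W\|\cdot\|_{\rm TV}$. Using the 1-norm, as YNI do, multiplies it by a factor between $1$ and $\sqrt d$.

The positive constants $C,c$ may change from line to line. They may depend on the torus, the losses and the batch size. Unless stated otherwise, they do not depend on $\beta$, $\varepsilon$, $K$ or the initial state.

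## 2 Preliminary

### 2.1 Problem Setup: Empirical Risk Minimization

Let $\Theta=(\mathbb R/a\mathbb Z)^d$. For data $z_1,\dots,z_n$, put $\ell_i=\ell(z_i;\cdot)$, $L=\frac1n\sum_i\ell_i$ and $g=\nabla L$. Let $M>0$ bound every $\|\nabla\ell_i\|$, and define
$$H=\max L-\min L,\qquad \sigma^2=\max_{\theta,\ \|v\|=1}\frac1n\sum_i\langle v,\nabla\ell_i(\theta)-g(\theta)\rangle^2\le M^2 .$$

A batch $I$ consists of $m$ indices drawn uniformly with replacement. Its average loss is $L_I$, and $g_I=\nabla L_I$. We allow every $m\in\mathbb N$, and write $m=\infty$ for the full-batch method $L_I=L$.

### 2.2 Reference Distributions

Let $\omega$ be the uniform probability measure on $X=\Theta\times\mathbb S^{d-1}$. Put $p=e^{-\beta L}/\int e^{-\beta L}d\omega$ and $\nu=p\,\omega$. The $\theta$-marginal $\nu_\Theta$ of $\nu$ is the Gibbs distribution. For functions, $\|\cdot\|$ and $\|\cdot\|_\nu$ are the norms of $L^2(\omega)$ and $L^2(\nu)$.

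The distribution in (1) is
$$\mu^{(\beta,\varepsilon)}(d\theta)\propto\big(\beta M+\varepsilon^{-1}+a_d\beta\|g(\theta)\|\big)e^{-\beta L(\theta)}d\theta,$$
where $a_d\le1$ is the mean of $|v_1|$ on the sphere. It is a mixture in which $\nu_\Theta$ has weight at least $1-\varepsilon\beta M$. Hence
$$\|\mu^{(\beta,\varepsilon)}-\nu_\Theta\|_{\rm TV}\le\varepsilon\beta M. \tag{2}$$

## 3 The SGD Variant: Poisson SGD

For $x=(\theta,v)\in X$, define the *flight* $\varphi_t(x)=(\theta+tv,v)$ and the *reflection* $r_I(x)=(\theta,R_I(\theta)v)$. Here $R_I=\mathrm{Id}-2g_Ig_I^\top/\|g_I\|^2$, with $R_I=\mathrm{Id}$ where $g_I=0$. Both maps preserve $\omega$, and $r_I$ is an involution that also preserves $\nu$.

Put $\lambda_I=1+\varepsilon\beta\langle v,g_I\rangle_+$. One iteration from $x_k=(\theta_k,v_k)$ is as follows.

1. Draw a new batch $I$.
2. Draw a learning rate $\eta$ with $\Pr(\eta\ge t\mid I,x_k)=\exp\big(-\varepsilon^{-1}\int_0^t\lambda_I(\varphi_sx_k)\,ds\big)$.
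3. Set $x_{k+1}=r_I(\varphi_\eta x_k)$.

This is Algorithm 1 of YNI with the choices $C_P=1/\varepsilon$ and $C_\alpha=0$ made in their theorem. We denote its transition kernel by $P$, and the law of $\theta_K$ by $\mu_K$. We also define
$$b=1+\varepsilon\beta\,\mathbb E_I\langle -v,g_I\rangle_+,\qquad \hat\pi=\frac{b\,\nu}{\int b\,d\nu},\qquad \delta=\frac{\varepsilon^2\beta^2\sigma^2}{m}.$$
As in (2), we have $\|\hat\pi-\nu\|_{\rm TV}\le\varepsilon\beta M$.

## 4 Convergence Theory for Poisson SGD

### 4.1 Stationary Distribution of Poisson SGD

#### 4.1.1 Assumption

The first assumption is what YNI require of a fixed dataset. It is in force throughout.

**Assumption 1 (Loss function).** Each $\ell_i$ is continuously differentiable.

A *trap* is a closed set $S$ with $\emptyset\ne S\ne X$ that is mapped into itself by every $\varphi_t$, $t\in\mathbb R$, and every $r_I$. A *ridge function* is a function whose gradients all lie on one line through the origin.

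**Assumption 2 (No trap).** We have $d\ge2$, there is no trap, and some $L_I$ is not a ridge function.

Assumption 2 involves neither $\beta$ nor $\varepsilon$.

#### 4.1.2 Statement of Convergence

**Theorem 1 (Stationary distribution of Poisson SGD).** *Let $d\ge2$, and let the $\ell_i$ be real analytic.*

*(i) If Assumption 2 fails, then for every $\beta,\varepsilon>0$ there is no single law to which $P^K(x,\cdot)$ converges in total variation for all $x$.*

*(ii) If Assumption 2 holds, then for all $\beta>0$ and $\varepsilon\in(0,1]$ there is a unique stationary distribution $\pi$, and*
$$\sup_{x\in X}\|P^K(x,\cdot)-\pi\|_{\rm TV}\le2\exp\big(-ce^{-C\beta^2}\varepsilon^2K\big).$$

*(iii) If in addition $\varepsilon\beta M\le1/2$, then $\|\pi-\hat\pi\|_{\rm TV}\le C\beta\sigma e^{\beta H/2}/\sqrt m$. Consequently, for every initial state and every $K$,*
$$\|\mu_K-\mu^{(\beta,\varepsilon)}\|_{\rm TV}\le 2\varepsilon\beta M+\frac{C\beta\sigma e^{\beta H/2}}{\sqrt m}+2\exp\big(-ce^{-C\beta^2}\varepsilon^2K\big). \tag{3}$$

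*If Assumption 2 also holds for the full batch, then $C$ and $c$ can be chosen independently of $m$.*

For fixed $\beta$, take $\varepsilon$ to be a large multiple of $\sqrt{\log K/K}$. Then (3) is $O(\sqrt{\log K/K}+m^{-1/2})$. For the full batch, (iii) gives $\pi=\hat\pi$ exactly, with $\theta$-marginal proportional to $(\varepsilon^{-1}+\frac12a_d\beta\|g\|)e^{-\beta L}$.

Exact symmetries can create traps. For example, the fixed subtorus of a coordinate permutation preserving every $\ell_i$, together with its tangent velocities, is a trap. An arbitrarily small regularizer removes all traps.

**Proposition 2 (Genericity).** *Let $d\ge2$, and let the $\ell_i$ be real analytic. For Lebesgue almost every trigonometric polynomial $G$ of degree at most $3d$, the losses $\ell_i+G$ satisfy Assumption 2 for every $m\in\mathbb N\cup\{\infty\}$.*

Adding $G$ does not change the gradient noise, which may have any rank, including zero. With random initialization, we can dispense with both analyticity and Assumption 2.

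**Theorem 3 (Random initialization).** *Let $\varepsilon\le1$ and $\varepsilon\beta M\le1/2$. Suppose $x_0$ has a density $f_0\in L^2(\omega)$.*

*(i) Under Assumption 1 alone, for all $d$, $m$ and $K$,*
$$\sum_{k=1}^K\Big(\|\mu_k-\mu^{(\beta,\varepsilon)}\|_{\rm TV}-2\varepsilon\beta M\Big)_+^4\le\|f_0\|^4e^{4\beta H+4\delta K}\,\frac{W^2}{\varepsilon^2}.$$
*In particular,*
$$\frac1K\sum_{k=1}^K\|\mu_k-\mu^{(\beta,\varepsilon)}\|_{\rm TV}\le2\varepsilon\beta M+\|f_0\|\,e^{\beta H+\delta K}\Big(\frac{W^2}{\varepsilon^2K}\Big)^{1/4}. \tag{4}$$

*(ii) If the $\ell_i$ are $C^2$ and Assumption 2 holds, then (3) holds with its last term replaced by $\|f_0\|e^{\beta H/2}\exp(-ce^{-\beta H}\varepsilon^2K)$. The last sentence of Theorem 1 applies here too.*

For uniform initialization, $\|f_0\|=1$. With $\varepsilon=K^{-1/6}$ and $m\ge K^{2/3}$, or with the full batch, (4) is $O(K^{-1/6})$.

**Theorem 4 (Lower bounds).**

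*(i) Let the $\ell_i$ be $C^2$, let $L$ be nonconstant, and fix $\beta>0$. There is $c_\beta>0$ such that, whenever $\varepsilon\le1$, $\varepsilon\beta M\le1/2$ and $1\le K\le c_\beta\varepsilon^{-2}$,*
$$\sup_{x,x'}\|P^K(x,\cdot)-P^K(x',\cdot)\|_{\rm TV}\ge1/4 .$$

*(ii) Let $d\ge2$ and $m<\infty$, and let the $\ell_i$ be smooth. Suppose that $g$ and all $g_I$ are nonzero on a nonempty open set $\Omega$. Suppose also that the matrices $R_I(\theta)$ generate a dense subgroup of $O(d)$ for almost every $\theta\in\Omega$. Then, for all $\beta>0$ with at most one exception, the $\theta$-marginals $\pi_{\varepsilon,\Theta}$ of any stationary distributions $\pi_\varepsilon$ satisfy*
$$\liminf_{\varepsilon\to0}\mathcal W_1(\pi_{\varepsilon,\Theta},\mu^{(\beta,\varepsilon)})>0 .$$

**Remark 1 (The batch-size term).** For $d=n=2$, the hypothesis of (ii) holds near any point where $\nabla\ell_1$ and $\nabla\ell_2$ are independent and their angle has nonzero gradient. Indeed, the angle is then an irrational multiple of $\pi$ almost everywhere nearby.

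An example with $a=2\pi$ is $\ell_1=2+\sin\theta^{(1)}$ and $\ell_2=\ell_1+\sin\theta^{(2)}$. The property survives a small perturbation from Proposition 2. Thus the second term of (3) cannot be deleted for any finite $m$. We do not claim that the exponent $1/2$ is optimal.

### 4.2 Global Convergence

**Corollary 5.** *Let $\theta=\theta_K$ and let $\Delta$ be the right-hand side of (3). Alternatively, let $\theta$ be a uniformly chosen iterate among $\theta_1,\dots,\theta_K$ and let $\Delta$ be the right-hand side of (4). Under the corresponding hypotheses,*
$$\mathbb EL(\theta)-\min L\le H\Delta+\frac d\beta\Big(\frac12+\log\Big(1+\frac{\beta MW}d\Big)\Big).$$

Returning a random iterate is a standard device in non-convex optimization (Ghadimi and Lan, 2013).

## 5 Proof Outline

### 5.1 Overview

We first show that each step dissipates an $L^2$ energy, up to a relative error $2\delta$. Small dissipation forces the density to be almost invariant under flights and reflections. Invariance under flights already controls the law of $\theta$, which gives Theorem 3(i). Under Assumption 2, the two invariances control the whole density, which gives Theorem 3(ii). Analyticity is used to spread a point mass in $O(\varepsilon^{-2})$ steps.

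### 5.2 Dissipation by the Random Learning Rate

Suppose $x_0$ has a density in $L^2(\omega)$. Write the law of $x_k$ as $u_kb\,\nu$, and set $y_k=\int u_k^2\,b\,d\nu$. Let $T=\langle v,\nabla_\theta\rangle$ be the generator of the unitary group $u\mapsto u\circ\varphi_t$ on $L^2(\omega)$. For $u,w\in L^2(\omega)$, define
$$\mathcal E_\tau(u,w)=\sup_{|t|\le\tau}\|u\circ\varphi_t-u\|^2+\sup_{|t|\le\tau}\|w\circ\varphi_t-w\|^2+\mathbb E_I\|u\circ r_I-w\|^2 .$$

**Lemma 6 (Energy estimate).** *Let $\beta\ge0$ and $\varepsilon\beta M\le1/2$. There are numbers $D_k\ge0$ and an absolute constant $C_0$ such that*
$$y_{k+1}+D_k\le(1+2\delta)y_k, \tag{5}$$
$$\mathcal E_\tau(u_k,u_{k+1})\le\frac{C_0}{\min p}\Big(\frac{\tau^2}{\varepsilon^2}(D_k+D_{k+1})+\delta y_k\Big)\qquad(\tau\ge\varepsilon). \tag{6}$$

Iterating and summing (5) gives
$$\max_{k\le K}y_k\le y_0e^{2\delta K},\qquad\sum_{k<K}D_k\le y_0e^{2\delta K}. \tag{7}$$
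Moreover $y_0\le e^{\beta H}\|f_0\|^2$, because $pb\ge e^{-\beta H}$.

### 5.3 Exploration by Flights and Reflections

For even $N$, define
$$\Phi=\varphi_{t_N}\circ r_{I_N}\circ\cdots\circ\varphi_{t_1}\circ r_{I_1}\circ\varphi_{t_0}. \tag{8}$$
Let $\Phi_N^\tau$ be this map with independent random batches and independent times uniform on $[0,\tau]$.

**Lemma 7 (Poincaré inequality).** *If the $\ell_i$ are $C^2$ and Assumption 2 holds, then $\|u-\int u\,d\omega\|^2\le C\mathcal E_1(u,w)$ for all $u,w\in L^2(\omega)$.*

**Lemma 8 (Spreading at every scale).** *Suppose the $\ell_i$ are analytic and Assumption 2 holds. There are an even $N$ and a $\gamma>0$ such that, for all $x\in X$ and $\tau\in(0,1]$, the law of $\Phi_N^\tau(x)$ dominates a measure of mass at least $c$ with $\omega$-density at most $C\tau^{-\gamma}$.*

We will see that constants valid for $m=\infty$ can be chosen to work for all sufficiently large $m$. Only finitely many batch sizes remain. This gives the uniformity in $m$ asserted in Theorems 1 and 3.

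## 6 Generalization Error Analysis

The constants in (4) are uniform over datasets, so that bound can be averaged over the data. Let the $z_i$ be i.i.d., and put $L_*(\theta)=\mathbb E_z\ell(z;\theta)$.

**Corollary 9.** *Suppose that $0\le\ell(z;\theta)\le\bar\ell$ and $\|\nabla\ell(z;\theta)\|\le M$ for all $z,\theta$. Let $\varepsilon\le1$, $\varepsilon\beta M\le1/2$ and $x_0\sim\omega$. Let $\theta$ be a uniformly chosen iterate among $\theta_1,\dots,\theta_K$. Then*
$$\mathbb EL_*(\theta)-\min L_*\le\bar\ell\,\Delta+\frac{\beta\bar\ell^{\,2}}{2n}+\frac d\beta\Big(\frac12+\log\Big(1+\frac{\beta MW}{d}\Big)\Big),$$
*where $\Delta$ is the right-hand side of (4) with $H$ replaced by $\bar\ell$ and $\sigma$ by $M$.*

## 7 Conclusion

For generic analytic losses, a random learning rate and gradient reflections make Poisson SGD mix in order $\varepsilon^{-2}$ steps. Its stationary distribution is within $O(\varepsilon+m^{-1/2})$ of the Gibbs distribution, and shrinking the learning rate alone need not remove the bias. The constants in Theorem 1 come from compactness arguments. Their dependence on the dimension, and the optimal dependence on $\beta$ and $m$, are left open.

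## A Supportive Information

### A.1 A Path Inequality

Let $\Phi$ be as in (8), with $|t_j|\le\tau$ and random batches. Then
$$\mathbb E\|u\circ\Phi-u\|^2\le(2N+1)^2\,\mathcal E_\tau(u,w). \tag{9}$$
To see this, telescope over the $2N+1$ factors, exchanging $u$ and $w$ at each reflection. Since $N$ is even, the telescoping ends with $u$. Every factor preserves $\omega$, and $\|w\circ r_I-u\|=\|u\circ r_I-w\|$. Hence each term has mean square norm at most $\mathcal E_\tau(u,w)$.

Splitting a flight in the same way gives $\mathcal E_j\le j^2\mathcal E_1$ for $j\in\mathbb N$.

### A.2 Curved Level Sets

**Lemma 10.** *If $F\in C^2(\mathbb R^d)$ is not a ridge function, there are $\theta$ and a unit vector $v$ with $\nabla F(\theta)\ne0$, $v\perp\nabla F(\theta)$ and $v^\top\nabla^2F(\theta)v\ne0$.*

*Proof.* Suppose not, and put $\mathbf n=\nabla F/\|\nabla F\|$. By polarization, $\partial_v\mathbf n=0$ whenever $v\perp\mathbf n$. Near a noncritical point we can therefore write $\mathbf n=N(F)$ and $\langle\theta,\mathbf n\rangle=s(F)$, with $N$ and $s$ of class $C^1$. In particular, the local level sets are pieces of hyperplanes.

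Differentiating $\langle\theta,N(F)\rangle=s(F)$ in the direction $\mathbf n$ gives
$$1/\|\nabla F\|=s'(F)-\langle\theta,N'(F)\rangle .$$
Follow a line tangent to a level set. Until it meets a critical point, $F$ and $\mathbf n$ are constant along it and $1/\|\nabla F\|$ is affine. An affine function cannot blow up in finite time, so the line meets no critical point.

Thus $\nabla F$ is nonzero and normal along the entire tangent hyperplane. Two nonparallel hyperplanes of this kind would intersect, which is impossible. All gradients are therefore parallel, a contradiction. ∎

## B Proof of Theorem 1

### B.1 Necessity

The complement of a trap is also invariant. Chains started inside and outside a trap therefore remain at total variation distance one.

If every $L_I$ is a ridge function, the matrices $R_I(\theta)$ take finitely many values and generate a countable group. Chains whose initial velocities lie in different orbits again remain at distance one. This proves (i).

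### B.2 Contraction from a Density

Assume the hypotheses of Lemmas 6 and 7, and let $\varepsilon\le1$. We claim that
$$\|\mathrm{Law}(x_K)-\hat\pi\|_{\rm TV}\le\frac{C\beta\sigma e^{\beta H/2}}{\sqrt m}+\sqrt{y_0}\,\exp(-ce^{-\beta H}\varepsilon^2K). \tag{10}$$

Put $\bar b=\int b\,d\nu\in[1,3/2]$. Since $\int u_kb\,d\nu=1$,
$$e_k:=y_k-1/\bar b=\min_{s\in\mathbb R}\int(u_k-s)^2\,b\,d\nu .$$
We have $b\le3/2$ and $\max p/\min p=e^{\beta H}$. Lemma 7 and (6) therefore give
$$\rho\,e_k\le D_k+D_{k+1}+\delta y_k,\qquad\rho=ce^{-\beta H}\varepsilon^2\le1 .$$
By (5) and $\delta\le1/4$, the right-hand side is at most $e_k-e_{k+2}+6\delta(e_k+1)$.

If $12\delta\le\rho$, it follows that $e_{k+2}\le(1-\rho/2)e_k+6\delta$. Since $e_0,e_1\le\frac32y_0$,
$$e_K\le2y_0e^{-\rho K/4}+12\delta/\rho .$$
The $\chi^2$-divergence of $\mathrm{Law}(x_K)$ from $\hat\pi$ is $\bar b\,e_K$. The total variation distance is thus at most
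$$\sqrt{3e_K/8}\le\sqrt{y_0}\,e^{-\rho K/8}+\sqrt{12\delta/\rho}.$$
If $12\delta>\rho$, the last bound exceeds one and is trivial. This proves (10).

### B.3 Mixing at $\beta=0$

Let $P_0$ be the kernel for $\beta=0$. Its learning rates are i.i.d. exponential with mean $\varepsilon$, and it preserves $\omega$. We show that some $K_0\le C\varepsilon^{-2}$ satisfies
$$\sup_x\|P_0^{K_0}(x,\cdot)-\omega\|_{\rm TV}\le1/4 . \tag{11}$$

*Step 1: creating a density.* The exponential law dominates $e^{-1}$ times the uniform law on $[0,\varepsilon]$. By Lemma 8, $P_0^{N+1}(x,\cdot)$ has a part of mass at least $c$ with density at most $C\varepsilon^{-\gamma}$. Truncating the density of the absolutely continuous part makes this choice measurable in $x$.

Apply this repeatedly to the remaining mass, noting that $P_0$ preserves upper bounds on densities. After a bounded number of steps, a part of mass at least $7/8$ has density at most $C\varepsilon^{-\gamma}$. Normalize this part and take it as the initial law. Then $y_0\le C\varepsilon^{-\gamma}$.

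*Step 2: a Nash inequality.* Let $u$ be a probability density. With the constants of Lemma 8, put $\Lambda=2C\tau^{-\gamma}/c$. Since $\omega(u>\Lambda)\le1/\Lambda$, the point $\Phi_N^\tau(x)$ lies in $\{u\le\Lambda\}$ with probability at least $c/2$, for every $x$. Hence
$$\tfrac c2\|(u-\Lambda)_+\|^2\le\mathbb E\|u\circ\Phi_N^\tau-u\|^2 .$$
Also $u^2\le4(u-\Lambda)_+^2+2\Lambda u$. Combining these facts with (9), (6) and (5), where now $\delta=0$, gives
$$y_k\le C_1\frac{\tau^2}{\varepsilon^2}(y_k-y_{k+2})+C_1\tau^{-\gamma}\qquad(\varepsilon\le\tau\le1).$$

*Step 3: iteration over scales.* Enlarge $C_1$ so that $y_0\le2C_1\varepsilon^{-\gamma}$, and put $\tau_j=\min\{2^j\varepsilon,1\}$. As long as $y_k\ge2C_1\tau_j^{-\gamma}$,
$$y_{k+2}\le\Big(1-\frac{\varepsilon^2}{2C_1\tau_j^2}\Big)y_k .$$
So the nonincreasing sequence $y_k$ passes from $2C_1\tau_{j-1}^{-\gamma}$ to $2C_1\tau_j^{-\gamma}$ in at most $C\tau_j^2/\varepsilon^2$ steps. Summing until $\tau_j=1$, we reach $y_k\le2C_1$ within $C\varepsilon^{-2}$ steps.

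By (10) with $\beta=0$, another $C\varepsilon^{-2}$ steps reduce the distance to $\omega$ to $1/8$. The mass discarded in Step 1 contributes at most $1/8$. This proves (11).

### B.4 Mixing at General $\beta$

Fix a state and a batch, and let $s(t)=\lambda_I(\varphi_tx)-1\in[0,\varepsilon\beta M]$. Let $\eta$ be exponential with mean $\varepsilon$. The relative entropy of its law with respect to the true learning-rate law is
$$\mathbb E\Big[\varepsilon^{-1}\!\int_0^\eta s(t)\,dt-\log(1+s(\eta))\Big]=\mathbb E\big[s(\eta)-\log(1+s(\eta))\big]\le\tfrac12(\varepsilon\beta M)^2 .$$
By the chain rule and data processing, $\mathrm{KL}(P_0^{K_0}(x,\cdot)\,\|\,P^{K_0}(x,\cdot))\le C\beta^2$. Applying data processing to an event $A$ gives
$$P_0^{K_0}(x,A)\log\frac1{P^{K_0}(x,A)}\le C\beta^2+\log2 .$$

For any $x,x'$ and $A$, (11) shows that $P_0^{K_0}(x,A)\ge1/4$ or $P_0^{K_0}(x',A^c)\ge1/4$. Hence
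$$P^{K_0}(x,A)+P^{K_0}(x',A^c)\ge\alpha:=e^{-4C\beta^2}/16 .$$
Thus $P^{K_0}$ contracts total variation by the factor $1-\alpha$. Its unique fixed point $\pi$ is stationary for $P$, since $\pi P$ is also a fixed point. The distance to $\pi$ after $K$ steps is at most $(1-\alpha)^{\lfloor K/K_0\rfloor}\le2e^{-\alpha K/K_0}$. This proves (ii).

Letting $K\to\infty$ in (10) bounds $\|\pi-\hat\pi\|_{\rm TV}$. Together with (ii), (2) and $\|\hat\pi-\nu\|_{\rm TV}\le\varepsilon\beta M$, this proves (iii). ∎

## C Proof of Lemma 6

Define
$$b_I=\lambda_I\circ r_I=\lambda_I-\varepsilon\beta\langle v,g_I\rangle,\qquad q_I=\lambda_I-\varepsilon\beta\langle v,g\rangle .$$
Then $\mathbb E_Ib_I=\mathbb E_Iq_I=b$, $b_I\ge1$ and $1/2\le q_I\le2$. Since $s\mapsto s_+$ is 1-Lipschitz, $\mathrm{Var}_I(q_I)\le\delta$.

Let $f=pbu_k$ be the $\omega$-density of $x_k$. Given $I$, the density of $\varphi_\eta x_k$ is $\lambda_Iph_I$, where $h_I\ge0$ is defined by
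$$(ph_I)(x)=\frac1\varepsilon\int_0^\infty f(\varphi_{-t}x)\exp\Big(-\frac1\varepsilon\int_0^t\lambda_I(\varphi_{-s}x)\,ds\Big)dt .$$
This is the resolvent formula for $ph_I=(\varepsilon T+\lambda_I)^{-1}f$. Since $p$ is positive and $C^1$, the function $h_I$ lies in the domain of $T$. Using $Tp=-\beta\langle v,g\rangle p$, and then applying the reflection, we obtain
$$\varepsilon Th_I+q_Ih_I=bu_k,\qquad bu_{k+1}=\mathbb E_I[b_I\,(h_I\circ r_I)]. \tag{12}$$

Integration by parts gives $2\int h_I\,Th_I\,d\nu=\beta\int\langle v,g\rangle h_I^2\,d\nu$. Square the first equation in (12), divide by $q_I$ and integrate:
$$\int\frac{b^2u_k^2}{q_I}\,d\nu=\int\lambda_Ih_I^2\,d\nu+\varepsilon^2\int\frac{(Th_I)^2}{q_I}\,d\nu. \tag{13}$$
The second equation makes $u_{k+1}$ a weighted mean of the functions $h_I\circ r_I$. Since $r_I$ preserves $\nu$,
$$\mathbb E_I\int\lambda_Ih_I^2\,d\nu=y_{k+1}+\mathbb E_I\int b_I(h_I\circ r_I-u_{k+1})^2\,d\nu .$$

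Set
$$D_k=\mathbb E_I\int\Big(b_I(h_I\circ r_I-u_{k+1})^2+\frac{\varepsilon^2(Th_I)^2}{q_I}\Big)d\nu .$$
Because $b^2\,\mathbb E_I[1/q_I]=b+\mathbb E_I[(q_I-b)^2/q_I]$, we arrive at the identity
$$y_{k+1}+D_k=y_k+\int u_k^2\;\mathbb E_I\frac{(q_I-b)^2}{q_I}\,d\nu .$$
The last integral is at most $2\delta y_k$. This proves (5).

Next, (12) gives $h_I-u_k=\big((b-q_I)u_k-\varepsilon Th_I\big)/q_I$. Therefore
$$\mathbb E_I\|h_I-u_k\|_\nu^2\le8\delta y_k+4D_k,\qquad\varepsilon^2\,\mathbb E_I\|Th_I\|_\nu^2\le2D_k. \tag{14}$$
We also have
$$\|u_k\circ\varphi_t-u_k\|\le2\|h_I-u_k\|+|t|\,\|Th_I\|,$$
$$\|u_k\circ r_I-u_{k+1}\|\le\|u_k-h_I\|+\|h_I\circ r_I-u_{k+1}\|.$$
Square these bounds and average over $I$, using the first at both $k$ and $k+1$. Since $\|\cdot\|^2\le\|\cdot\|_\nu^2/\min p$ and $y_{k+1}\le\frac32y_k$, we obtain (6). ∎

## D Proof of Theorem 3

Part (ii) follows from (10), the bound on $y_0$, (2) and $\|\hat\pi-\nu\|_{\rm TV}\le\varepsilon\beta M$.

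For (i), let $dv$ be the uniform probability measure on the sphere, and write $\bar h(\theta)=\int h(\theta,v)\,dv$. We first prove the velocity averaging estimate
$$\Big\|\bar h-\int h\,d\omega\Big\|^2\le\frac{2W}5\|h\|\,\|Th\|. \tag{15}$$
For $s>0$ and a nonzero frequency $j\in(2\pi/a)\mathbb Z^d$,
$$\int\frac{dv}{s^2+\langle j,v\rangle^2}\le\frac{\sqrt{\pi d/2}}{s\|j\|}\le\frac W{5s}.$$
For $d\ge3$, this holds because a coordinate of $v$ has density at most $\sqrt{d/(2\pi)}$. For $d=1$ and $d=2$, the integral equals $(s^2+\|j\|^2)^{-1}$ and $s^{-1}(s^2+\|j\|^2)^{-1/2}$, respectively.

Apply Cauchy–Schwarz with this weight to each Fourier coefficient of $h$ in $\theta$, and sum over $j$. The left-hand side of (15) is then at most $\frac W5(s\|h\|^2+s^{-1}\|Th\|^2)$. Optimizing over $s$ proves (15).

Now take $h_I$ from Appendix C. Given $I$, the density of $\theta_{k+1}$ is $f_I=p\int\lambda_Ih_I\,dv$. It satisfies
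$$\|f_I-p\bar h_I\|_{L^1}=\int(\lambda_I-1)h_I\,d\nu\le\varepsilon\beta M .$$
Since $f_I$ and $p$ both have mass one, $\frac12\|f_I-p\|_{L^1}\le\|f_I-sp\|_{L^1}$ for every real $s$. Choose $s=\int h_I\,d\omega$, apply (15), and average over $I$:
$$\|\mu_{k+1}-\nu_\Theta\|_{\rm TV}\le\varepsilon\beta M+\mathbb E_I\Big(\frac{2W}5e^{\beta H}\|h_I\|_\nu\|Th_I\|_\nu\Big)^{1/2}.$$

For $k<K$, (13) gives $\mathbb E_I\|h_I\|_\nu^2\le(1+2\delta)y_k\le y_0e^{2\delta K}$. By Hölder's inequality and (14),
$$\big(\|\mu_{k+1}-\nu_\Theta\|_{\rm TV}-\varepsilon\beta M\big)_+^4\le\frac{8W^2}{25\varepsilon^2}\,e^{2\beta H}\,y_0e^{2\delta K}D_k .$$
Summing with (7), and using (2) and the bound on $y_0$, proves the first inequality. Hölder's inequality then gives (4). ∎

## E Proof of Lemma 7

A *word* is a finite composition of reflections and flights, where negative times are allowed. It is *regular at $x$* if, starting from $x$, each reflection occurs at a point where its gradient is nonzero. Such a word is a $C^1$ diffeomorphism near $x$, and its inverse is a regular word.

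Regard $T$ as the vector field $(v,0)$, and define
$$\mathcal V(x)=\mathrm{span}\{D\Psi(x)^{-1}T(\Psi x):\Psi\text{ regular at }x\}\subset\mathbb R^d\times v^\perp .$$
Then $D\Psi(x)\mathcal V(x)=\mathcal V(\Psi x)$ for every word $\Psi$ regular at $x$.

### E.1 The Space $\mathcal V(x)$ Is the Whole Tangent Space

The absence of traps has two consequences.

First, a lower semicontinuous function that is invariant under flights and reflections is constant, because its sublevel sets are closed and invariant. This applies to $\dim\mathcal V$. Hence $\mathcal V$ varies continuously.

Second, let $\Gamma$ be the closed group generated by all $R_I(\theta)$. Each set $\Theta\times\Gamma v$ is closed and invariant, so $\Gamma$ is transitive on the sphere. It contains a reflection and hence, by conjugation, every reflection. Thus $\Gamma=O(d)$.

*Independence of position.* Fix $x$. By compactness of the torus, there are $t_j\to\infty$ with $\varphi_{t_j}x\to x$. If $(\dot\theta,\dot v)\in\mathcal V(x)$, then $(\dot\theta+t_j\dot v,\dot v)\in\mathcal V(\varphi_{t_j}x)$. Dividing by $t_j$ and passing to the limit gives $(\dot v,0)\in\mathcal V(x)$.

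It follows that $\mathcal V(\varphi_tx)=\mathcal V(x)$ for every $t$. Flights are dense in $\Theta$ for a dense set of velocities. By continuity, $\mathcal V$ depends only on $v$.

*Position directions.* At a regular point,
$$Dr_I(\dot\theta,\dot v)=\big(\dot\theta,\ R_I\dot v+(\partial_{\dot\theta}R_I)v\big). \tag{16}$$
So the projection of $\mathcal V(v)$ onto the first factor is invariant under reflections. Its dimension is lower semicontinuous, hence constant. The projection is therefore continuous and $\Gamma$-invariant, so it does not depend on $v$. It contains every $v$ and thus equals $\mathbb R^d$.

*Velocity directions.* The space $\mathcal Y(v)=\{\dot v:(0,\dot v)\in\mathcal V(v)\}$ now has constant dimension and is continuous. By (16), $\mathcal Y(Rv)=R\mathcal Y(v)$ for all $R\in\Gamma=O(d)$. The stabilizer of $v$ acts irreducibly on $v^\perp$. Hence either $\mathcal Y=0$ everywhere or $\mathcal Y(v)=v^\perp$ everywhere.

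Apply Lemma 10 to a batch loss $L_I$ that is not a ridge function. The resulting point $x=(\theta,v)$ is fixed by $r_I$, and
$$Dr_I(x)(v,0)-(v,0)=\Big(0,\ -2\,\frac{v^\top\nabla^2L_I\,v}{\|g_I\|^2}\,g_I\Big)\ne0 .$$
Thus $\mathcal Y\neq0$, and $\mathcal V(x)=\mathbb R^d\times v^\perp$ for all $x$.

### E.2 From Local to Global

Fix $x$. Choose words $\Psi_1,\dots,\Psi_{2d-1}$ whose vectors form a basis of $\mathcal V(x)$. Compose the maps $\Psi_i^{-1}\circ\varphi_{s_i}\circ\Psi_i$ and apply the result to $x$. At $s=0$ the value is $x$, and the derivative in $s$ is invertible.

The composition has an even number of reflections. After merging flights and inserting flights of length zero, it has the form (8), with times $t(s)$ affine in $s$.

Represent each batch by its vector of index frequencies, and let $\xi$ collect these $N$ vectors. The map $\Phi$ makes sense for nearby real vectors $\xi$. It is jointly $C^1$ in $s$, the starting point $x'$ and $\xi$.

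Apply the inverse function theorem to $(s,x',\xi)\mapsto(\Phi(x'),x',\xi)$. It gives an open neighborhood $B$ of $x$ and a neighborhood $\mathcal N$ of the chosen frequencies with the following property. For $x'\in B$ and $\xi\in\mathcal N$, the image of Lebesgue measure on $[-1,1]^{2d-1}$ under $s\mapsto\Phi(x')$ dominates $c\,\omega|_B$.

Independent random batches have frequencies in $\mathcal N$ with positive probability. If the construction is made for $m=\infty$, this probability is at least $1/2$ for all large $m$, by the law of large numbers. Integrating (9) over $s$ therefore gives
$$\int_B\int_B(u(x')-u(x''))^2\,d\omega\,d\omega\le C\mathcal E_1(u,w).$$

Cover $X$ by finitely many such sets. The means of $u$ on two overlapping sets differ by at most $C\mathcal E_1(u,w)^{1/2}$. Since $X$ is connected, the same holds for any two sets of the cover. Summing the local inequalities proves the lemma. ∎

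## F Proof of Lemma 8

We use facts (O1) and (O2) from Appendix J. Fix $x$, take the word from Appendix E.2, and put $t^*=t(0)$. Lift positions to $\mathbb R^d$. Let $(x',\xi)$ range over a compact semialgebraic neighborhood on which the word is regular at $t^*$ and $t\mapsto\Phi(x')$ is a submersion there.

Where the word is regular, let $J(t;x',\xi)$ be the sum of the squared Jacobians of $t\mapsto\Phi(x')$ over all choices of $2d-1$ time variables. Elsewhere put $J=0$. Then $J$ is lower semicontinuous, positive at $t^*$, and definable when $t$ is restricted to a ball.

*Step 1: on every line $t^*+se$, the zeros of $J$ are isolated.* We claim that each successive state of the word agrees with an analytic function of $s\in\mathbb R$, outside a discrete set that does not contain $0$.

Flights preserve this property. At a reflection, the gradient along the analytic curve is an analytic vector $w(s)$ with $w(0)\ne0$. Its zeros are isolated. Factoring out a power of $s-s_0$ at a zero $s_0$ shows that $ww^\top/\|w\|^2$ extends analytically across it. The claim follows by induction.

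By the chain rule, $J$ agrees outside a discrete set with a meromorphic function of $s$. That function is nonzero at $s=0$, so its zeros are isolated.

*Step 2: a sublevel estimate.* Choose $R$ so that the ball of radius $R$ about $t^*$ contains $[0,1]^{N+1}$. Let $l(\zeta)$ be the supremum of the lengths of intervals in $[0,R]$ on which $J(t^*+se;x',\xi)\le\zeta$. The supremum is also taken over unit vectors $e$ and parameters $(x',\xi)$.

We have $l(\zeta)\to0$ as $\zeta\to0$. Otherwise, compactness and lower semicontinuity would produce an interval on which $J=0$, contrary to Step 1. By (O2), $l(\zeta)\le C\zeta^\alpha$ for some $\alpha>0$.

By (O1), each of these one-dimensional sublevel sets has a bounded number of components. Polar coordinates about $t^*$ now give
$$\mathrm{Leb}\{t\in[0,1]^{N+1}:J\le\zeta\}\le C\zeta^\alpha .$$
For $\zeta=c\tau^{(N+1)/\alpha}$ with $c$ small, we thus have $J>\zeta$ on at least half of $[0,\tau]^{N+1}$.

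*Step 3: the density bound.* Split $\{J>\zeta\}\cap[0,\tau]^{N+1}$ according to which Jacobian is largest. That Jacobian is at least $c\sqrt\zeta$. Fix the remaining time variables. The preimages of a point at which this Jacobian is nonzero are isolated, so (O1) bounds their number uniformly. Only boundedly many lifts of the point are involved.

By the area formula, the image of the uniform law on $[0,\tau]^{N+1}$, restricted to $\{J>\zeta\}$, has density at most $C\tau^{-(N+1)}\zeta^{-1/2}$. Its mass is at least $1/2$.

Finally, average over batches whose frequencies lie in the chosen neighborhood. Their probability is bounded below as in Appendix E.2, uniformly in large $m$ if the word was built for $m=\infty$. Take a finite cover of $X$, and the largest of the resulting $N$ and $\gamma$. Increasing $N$ is harmless, because further independent flights and reflections preserve masses and density bounds. ∎

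## G Proof of Proposition 2

The function $\ell_1$ is a batch loss for every finite $m$, and $L$ is the batch loss for $m=\infty$. So it suffices to fix an analytic $F_0$ and show the following for almost every $G$: the function $F=F_0+G$ is not a ridge function, and its reflections $R_F$ alone admit no trap.

For unit vectors $v,e$, put
$$Q_{v,e}(w)=\langle e,v\rangle\|w\|^2-2\langle w,v\rangle\langle w,e\rangle .$$
This is $\|w\|^2$ times the $e$-component of the reflection of $v$ in $w^\perp$. It is therefore a nonzero polynomial.

Fix distinct $t_1,\dots,t_{3d}\in(0,a/2)$. For any $(\theta,v)$, the points $\vartheta_j=\theta+t_jv$ are distinct in $\Theta$. The linear map $G\mapsto(\nabla G(\vartheta_j))_{j\le3d}$ is onto. Indeed, consider
$$\vartheta\mapsto\sin\frac{2\pi(\vartheta-\vartheta_j)^{(i)}}a\ \prod_{l\ne j}\sum_{k=1}^d\Big(1-\cos\frac{2\pi(\vartheta-\vartheta_l)^{(k)}}a\Big).$$
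Its degree is at most $3d$. Its gradient vanishes at $\vartheta_l$ for $l\ne j$, and is a nonzero multiple of the $i$-th basis vector at $\vartheta_j$.

For fixed $(\theta,v,e)$, the polynomials $G$ with $Q_{v,e}(\nabla F(\vartheta_j))=0$ for every $j$ thus form a set of codimension at least $3d$. The triples $(\theta,v,e)$ form a set of dimension $3d-2$. By (O3), almost every $G$ has the following property:
$$t\mapsto Q_{v,e}(\nabla F(\theta+tv))\ \text{ is a nonzero analytic function for all }\theta,v,e. \tag{17}$$

Let $\Gamma_F$ be the closed group generated by the $R_F(\theta)$. It is irreducible. Otherwise we could take $v$ in an invariant subspace and $e$ orthogonal to it, contradicting (17). In particular, $F$ is not a ridge function.

The group is also infinite. Otherwise the gradient direction would be constant on an open set, and analyticity would make $F$ a ridge function. By the Eaton–Perlman theorem, $\Gamma_F=O(d)$.

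Now apply (17) with $e$ parallel to each nonzero integer vector. For all but countably many $t$, the velocity $R_F(\theta+tv)v$ has rationally independent coordinates, so its flights are dense in $\Theta$.

Let $S$ be a nonempty closed invariant set. By the preceding paragraph, the closed set $V=\{v:\Theta\times\{v\}\subset S\}$ is nonempty. If $v\in V$ and $\nabla F(\theta)\ne0$, letting $t\to0$ through the nonexceptional values gives $R_F(\theta)v\in V$. Hence $V$ is $\Gamma_F$-invariant, and $S=X$. ∎

## H Proof of Theorem 4

### H.1 The Mixing Time

Here the constants may depend on $\beta$ and on $f_0\in L^2(\omega)$. Let $1\le K\le\varepsilon^{-2}$, and put $j_k=\mathbb E\langle v_k,g(\theta_k)\rangle$.

The conditional mean of $\eta$ lies between $\varepsilon/(1+\varepsilon\beta M)$ and $\varepsilon$, and its second moment is at most $2\varepsilon^2$. Hence
$$\mathbb EL(\theta_{k+1})-\mathbb EL(\theta_k)=\varepsilon j_k+O(\varepsilon^2).$$
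Since $b=1+O(\varepsilon)$ and $\langle v,g_I\rangle$ changes sign under $r_I$,
$$j_k+j_{k+1}=\mathbb E_I\int\langle v,g_I\rangle(u_{k+1}-u_k\circ r_I)\,d\nu+O(\varepsilon).$$
By (6) with $\tau=\varepsilon$, (7) and Cauchy–Schwarz, $\sum_{k<K}|j_k+j_{k+1}|\le C\sqrt K$. Together with $|j_k|\le M$, this yields
$$|\mathbb EL(\theta_K)-\mathbb EL(\theta_0)|\le C\varepsilon\sqrt K .$$

Apply this to the uniform laws on $\{L<\min L+H/4\}$ and $\{L>\max L-H/4\}$, with uniform velocities. If $c_\beta$ is small and $K\le c_\beta\varepsilon^{-2}$, the two values of $\mathbb EL(\theta_K)$ differ by at least $H/4$. The two laws are then at total variation distance at least $1/4$. Convexity of the distance proves (i).

### H.2 The Bias

Let $A=\mathbb E_I[g_Ig_I^\top/\|g_I\|^2]$. It is positive definite wherever the reflections generate a dense subgroup. Shrink $\Omega$ so that $A$ is positive definite throughout. Since $\operatorname{tr}A=1$ and $d\ge2$, the matrix $A^{-1}-\mathrm{Id}$ is also positive definite.

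For $\phi\in C_c^\infty(\Omega)$, put $B=\frac12A^{-1}\nabla\phi$ and $\psi=\phi+\varepsilon\langle v,B\rangle$. Expanding the survival function of $\eta$ gives, uniformly in the state,
$$\mathbb E[\eta\mid I]=\varepsilon-\varepsilon^2\beta\langle v,g_I\rangle_++O(\varepsilon^3),\quad\mathbb E[\eta^2\mid I]=2\varepsilon^2+O(\varepsilon^3),\quad\mathbb E[\eta^3\mid I]=O(\varepsilon^3).$$
Also $\mathbb E_I[R_IB]=B-\nabla\phi$. Taylor's formula therefore gives
$$P\phi=\phi+\big(\varepsilon-\varepsilon^2\beta\,\mathbb E_I\langle v,g_I\rangle_+\big)\langle v,\nabla\phi\rangle+\varepsilon^2v^\top\nabla^2\phi\,v+O(\varepsilon^3),$$
$$P\langle v,B\rangle=\langle v,B-\nabla\phi\rangle+\varepsilon\,v^\top(DB-\nabla^2\phi)v+O(\varepsilon^2).$$
Combining these expansions,
$$\varepsilon^{-2}(P\psi-\psi)=v^\top DB\,v-\beta\,\mathbb E_I\langle v,g_I\rangle_+\,\langle v,\nabla\phi\rangle+O(\varepsilon). \tag{18}$$

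Suppose the lower limit in (ii) is zero. By (2) and compactness, a subsequence of $\pi_\varepsilon$ converges weakly to a law $\pi_0$ with $\theta$-marginal $\nu_\Theta$.

For continuous $f$ with compact support in $\Omega\times\mathbb S^{d-1}$, we have $Pf\to\mathbb E_I[f\circ r_I]$ uniformly. Hence, for almost every $\theta\in\Omega$, the conditional law $\pi_0(dv\mid\theta)$ equals the average of its images under the $R_I(\theta)$.

The component of this law in each space of spherical harmonics is then an average of its own images under orthogonal maps. By strict convexity, it is fixed by every $R_I(\theta)$, and hence by $O(d)$. So the conditional law is uniform.

Integrate (18) against $\pi_\varepsilon$ and pass to the limit. For uniform $v$, we have $\mathbb E[vv^\top]=\mathrm{Id}/d$ and $\mathbb E[\langle v,w\rangle_+v]=w/(2d)$. Therefore
$$0=\int\big(\operatorname{div}(A^{-1}\nabla\phi)-\beta\langle g,\nabla\phi\rangle\big)e^{-\beta L}d\theta=\beta\int\langle\nabla\phi,Y\rangle e^{-\beta L}d\theta,$$
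where $Y=(A^{-1}-\mathrm{Id})g$. Thus $\operatorname{div}Y=\beta\langle g,Y\rangle$ on $\Omega$. The field $Y$ does not depend on $\beta$, and $\langle g,Y\rangle>0$. This equation can hold for at most one $\beta$. ∎

## I Proof of Corollaries 5 and 9

The proofs of (3) and (4) also bound the distance to $\nu_\Theta$ by $\Delta$. It therefore suffices to estimate the risks under $\nu_\Theta$.

Let $Z=\int e^{-\beta(L-\min L)}d\omega$. Since $\int p\log p\,d\omega\ge0$, we have $\int(L-\min L)\,d\nu\le-\beta^{-1}\log Z$. Integrating over a cube of side $s=a/(1+\beta MW/d)$ centered at a minimizer gives $Z\ge(s/a)^de^{-d/2}$. This proves Corollary 5.

For Corollary 9, we use the known stability of the Gibbs distribution (see Xu and Raginsky, 2017). Interpolate linearly between the empirical risks before and after replacing $z_i$ by $z_i'$. The derivative of the Gibbs mean of $\ell(z;\cdot)$ is
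$$-\frac\beta n\,\mathrm{Cov}\big(\ell(z;\cdot),\ \ell(z_i';\cdot)-\ell(z_i;\cdot)\big),$$
whose absolute value is at most $\beta\bar\ell^{\,2}/(2n)$.

Exchanging $z_i$ with an independent copy then gives $\mathbb E\int(L_*-L)\,d\nu\le\beta\bar\ell^{\,2}/(2n)$. Finally, $\mathbb E\min L\le\min L_*$, and passing from $\nu_\Theta$ to the law of $\theta$ costs at most $\bar\ell\Delta$. ∎

## J Explicit Citation of the Existing Theorems

**Theorem (Eaton and Perlman, 1977).** *Let $\Gamma$ be the smallest closed subgroup of $O(d)$ containing a given set of hyperplane reflections. If $\Gamma$ is infinite and irreducible, then $\Gamma=O(d)$.*

A set is called *definable* if it is globally subanalytic. Equivalently, it is obtained by finitely many Boolean operations, products and projections from semialgebraic sets and graphs of analytic functions restricted to compact cubes. A function is definable if its graph is.

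**Theorem (see van den Dries and Miller, 1996).** *The definable sets form a polynomially bounded o-minimal structure. In particular:*

- **(O1)** *The number of connected components of the fibers of a definable family is uniformly bounded.*
- **(O2)** *If $l:(0,1]\to[0,\infty)$ is bounded and definable, and $l(\zeta)\to0$ as $\zeta\to0$, then $l(\zeta)\le C\zeta^\alpha$ for some $C,\alpha>0$.*
- **(O3)** *If a definable family has a base of dimension $k$ and fibers of dimension at most $k'$, then the union of its fibers has dimension at most $k+k'$. A definable subset of $\mathbb R^N$ of dimension less than $N$ is Lebesgue null.*
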